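# Tight Width Bounds, up to Constant Factors, for Maximizing Symmetric Submodular Functions under Packing Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a non-negative symmetric submodular function, given by a value oracle, under $m$ packing constraints of width at least $W$. Wan, Zhang, Sun and Zhang attain a ratio of $0.432-\epsilon$ when $W=\Omega(\log m/\epsilon^2)$, and the known hardness is $1/2$. We show that for large $m$ and integers $\ln m\le W\le m^{1/4}$, the optimal ratio of randomized algorithms with polynomially many queries is
$$\frac12-\Theta\Big(\frac{\log m}{W}\Big).$$
The lower bound is unconditional and allows $\exp(m^{1/30})$ queries and unlimited computation. The matching algorithm runs in polynomial time. Hence, for every small fixed $\epsilon$ and all large $m$, a width of order $\log m/\epsilon$ is necessary and sufficient for a ratio of $1/2-\epsilon$.

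## 1 Introduction

A submodular function is symmetric if complementing a set does not change its value. Cut functions of graphs and hypergraphs are the standard examples. Without constraints, a uniformly random set is a $1/2$-approximation for maximizing such a function, and any better constant requires exponentially many queries [7].

Wan, Zhang, Sun and Zhang [16] studied the problem under packing constraints $Ax\le b$. Their deterministic algorithm attains $\frac12(1-e^{-2(1-3\epsilon)})\approx0.432-O(\epsilon)$, provided that the width is at least $\max\{\ln m,1\}/\epsilon^2$. This assumption is inherited from the monotone case [3]. It is also the natural one for randomized rounding: relative loads fluctuate by about $\lambda=\sqrt{\log m/W}$, so one shrinks the solution by a factor $1-\lambda$ and loses a $\lambda$ fraction of its value.

We ask how far the ratio and the width assumption can be improved. For symmetric functions the loss turns out to be of order $\lambda^2$, and no algorithm avoids it.

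### 1.1 Our Contributions

1. **A lower bound (Theorem 1).** Let $m$ be large and let $W$ be an integer with $\ln m\le W\le m^{1/4}$. No algorithm with $\exp(m^{1/30})$ queries has a ratio above $\frac12-\kappa\frac{\ln m}{W}$, where $\kappa>0$ is an absolute constant. Thus the ratio stays bounded away from $1/2$ at width $C\ln m$, however large the constant $C$ is.

2. **A matching algorithm (Theorem 2).** A randomized polynomial-time algorithm attains $\frac12-\epsilon$ when $W\ge\frac{45}{\epsilon}\ln\frac{64m}{\epsilon^2}$. For large $m$, it exceeds $\frac12(1-e^{-2})$ already at width $30\ln m$.

The constants in the two bounds are far apart. Our proof gives $\kappa=10^{-35}$ and needs very large $m$. Unlike the algorithm of [16], ours is randomized, and it uses $O(n^4/\epsilon^2)$ queries on $n$ elements. Table 1 places the results in context.

| Function | Width | Ratio | Type |
|---|---|---|---|
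| Monotone | $\Omega(\log m/\epsilon^2)$ | $1-1/e-\epsilon$ [3] | Deterministic |
| Non-monotone | $\Omega(\log m/\epsilon^2)$ | $0.4641-\epsilon$ ([1] with rounding) | Randomized |
| Symmetric | $\Omega(\log m/\epsilon^2)$ | $0.432-\epsilon$ [16] | Deterministic |
| Symmetric | $\Omega(\log m/\epsilon)$ | $1/2-\epsilon$ (Thm. 2) | Randomized |
| Symmetric | any | at most $1/2+\epsilon$ [7] | Hardness |
| Symmetric | $\ln m\le W\le m^{1/4}$ | at most $1/2-\kappa\ln m/W$ (Thm. 1) | Hardness |

*Table 1: Results under $m$ packing constraints, for fixed $\epsilon$ and large $m$.*

The lower bound must overcome one main obstacle. The algorithm knows the constraints, so it can list all candidates for the hidden optimum. In the usual hidden-cut instance, a wrong candidate is feasible and has half the optimal value. We therefore add a gadget on which a set that behaves like a candidate earns only about $1-e^{-(1-1/e)}<0.47$. To earn more, the algorithm must let its loads fluctuate. Random constraints then force it to leave capacity unused, which costs value in the cut.

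### 1.2 Related Work

Feldman [8] obtained the ratio $0.432$ for symmetric functions over down-closed polytopes, and proved hardness $1/2$ under a cardinality constraint. Over down-closed convex sets, Aggarwal and Lu [2] recently attained $4/9$ without symmetry, and Aggarwal and Du [1] attained $2\sqrt3-3\approx0.4641$. The known hardness results below $1/2$ for cardinality and matroid constraints, such as [2, 9], concern general submodular functions. For packing constraints of constant width, Chekuri and Khanna [6] proved hardness for linear objectives under a complexity assumption.

Our lower bound uses the smoothed cut of Feige, Mirrokni and Vondrák [7], and a planted monotone function in the style of [12, 15]. Its constraints are analyzed by Cramér's change of measure.

Our algorithm bounds the objective by an affine function and runs online gradient ascent [17], following [13, 2, 1]. Lemma 8 is the comparison behind double greedy [5], which is used for affine bounds in [2, 1]. Integrating gradients along a ray comes from continuous greedy and non-oblivious local search [10, 11], and [1] also combines the two ideas. What is new in our bound is that shrinking the solution costs nothing to first order.

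### 1.3 Paper Structure

Section 2 fixes notation. Section 3 proves the lower bound, and Section 4 gives the algorithm. Section 5 lists open questions.

## 2 Preliminaries

Let $N$ be a ground set of size $n$. A function $f:2^N\to\mathbb R$ is *submodular* if $f(i\mid S)=f(S+i)-f(S)$ is non-increasing in $S\subseteq N-i$. It is *symmetric* if $f(S)=f(N\setminus S)$. We write $\mathbf 1_S$ for a characteristic vector, $\oplus$ for symmetric difference, $u_+=\max\{u,0\}$, and $p(S)=\sum_{i\in S}p_i$ for a vector $p$.

Packing constraints are given by $A\in[0,1]^{m\times n}$ and $b\in[1,\infty)^m$. A set $S$ is feasible if $A\mathbf 1_S\le b$. The *width* is $\min\{b_i/A_{ij}:A_{ij}>0\}$. An algorithm receives $A$ and $b$, may query $f$ on any set, and must return a feasible set. It has ratio $\rho$ if its expected value is at least $\rho\cdot\mathrm{OPT}$. Singletons are feasible, so $\Delta:=\max_i f(\{i\})\le\mathrm{OPT}$.

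The multilinear extension $F(z)$ is the expectation of $f$ on a set that contains each $i$ independently with probability $z_i$. For submodular $f$, each $\partial_iF$ is non-increasing in every coordinate. In particular,
$$F(z')\le F(z)+\langle\nabla F(z),z'-z\rangle\qquad\text{for }z\le z'.\tag{1}$$

### 2.1 Properties of Symmetric Submodular Functions

A symmetric submodular function satisfies $2f(S)\ge f(\emptyset)+f(N)=2f(\emptyset)$. It is therefore non-negative whenever $f(\emptyset)=0$. We also use the following standard facts.

**Lemma 1.** *Let $f$ be non-negative, symmetric and submodular. Then*

*(a) $\nabla F\ge0$ on $[0,\frac12]^N$;*

*(b) $|f(i\mid S)|\le\Delta$ for all $i$ and $S$;*

*(c) $f(X\oplus Y)\le f(X)+f(Y)$ for all $X,Y$.*

*Proof.* Since $F(z)=F(\mathbf 1-z)$, the gradient vanishes at $\frac12\mathbf 1$, which gives (a). Every marginal lies between $f(i\mid N-i)=-f(i\mid\emptyset)$ and $f(i\mid\emptyset)$, which gives (b). For (c), submodularity on $X$ and $N\setminus Y$, together with symmetry, gives $f(X)+f(Y)\ge f(X\setminus Y)+f(Y\setminus X)$. The last sum is at least $f(X\oplus Y)$ by submodularity and non-negativity. ∎

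## 3 The Lower Bound

This section builds the gadget, then the constraints, and finally the objective. Throughout, $m$ is sufficiently large and $W$ is an integer with $\ln m\le W\le m^{1/4}$. Put
$$L=1000,\qquad M=L^2,\qquad r=\lceil m^{1/25}\rceil,\qquad \varphi(u)=1-e^{-u}.$$

### 3.1 A Two-Level Gadget

Let $g_{il}$, for $i\in[r]$ and $l\in[L]$, be monotone submodular functions with values in $[0,1]$ that vanish on $\emptyset$. For $\sigma\in[L]^r$, define the set functions
$$v=\frac1r\sum_{i,l}g_{il},\qquad \alpha=\frac1r\sum_i g_{i\sigma_i}.$$
The *plain combination* of the $g_{il}$ is $\min\{0.99,\varphi(v)\}$. Their *planted combination* is
$$\min\{0.99,\;1-e^{-(v-\alpha)}\theta(\alpha)\},\qquad
\theta(\alpha)=\begin{cases}e^{-\alpha},&0\le\alpha\le0.01,\\ e^{-0.01}(1.01-\alpha),&0.01\le\alpha\le1.\end{cases}$$

**Lemma 2.** *Both combinations are monotone and submodular, and vanish on $\emptyset$. The planted one is at least the plain one, and at least $\alpha-0.01$. For a fixed set and a uniformly random $\sigma$, they differ with probability at most $e^{-r/20000}$.*

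*Proof.* The plain combination is a non-decreasing concave function of $v$, so it is monotone and submodular.

The function $\theta$ is non-negative, non-increasing and convex. Hence $P=\theta(\alpha)$ and $Q=e^{-(v-\alpha)}$ are non-negative, non-increasing, supermodular set functions. So is their product, because
$$(PQ)(S)-(PQ)(S+e)=[P(S)-P(S+e)]\,Q(S)+P(S+e)\,[Q(S)-Q(S+e)],$$
and all four factors are non-negative and non-increasing in $S$. Thus $1-PQ$ is monotone and submodular, and truncation preserves this. The two lower bounds follow from $\theta(\alpha)\le e^{-\alpha}$ and $\theta(\alpha)\le1.01-\alpha$.

Now fix a set. If $v\ge\ln100$, both combinations equal $0.99$. Otherwise $\mathbb E\alpha=v/L<0.005$. The combinations agree when $\alpha\le0.01$, and Hoeffding's inequality gives $\Pr[\alpha>0.01]\le e^{-2r(0.005)^2}$. ∎

Let $E=([r]\times[L])^2$. Its *block* $(i,l)$ consists of the elements $(i,l,i',l')$. In each block, combine the indicator functions $S\mapsto|S\cap\{e\}|$ of its $rL$ elements. Then combine the $rL$ resulting functions.

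Plain combinations at both levels give a function $g$. Planted combinations give a function $g_\sigma$, where $\sigma$ now consists of an outer vector $\sigma^0$ and one vector $\sigma^{il}$ per block. Define
$$O_\sigma=\{(i,l,i',l'):\ l=\sigma^0_i,\ l'=\sigma^{il}_{i'}\}.$$

The gadget has ground set $V=E+e^*$, where $e^*$ is a new element. For $S\subseteq V$, put
$$f_\sigma(S)=g_\sigma(S\cap E)+g_\sigma(E\setminus S)-0.99,\qquad f_0(S)=g(S\cap E)+g(E\setminus S)-0.99.$$
We call $O_\sigma+e^*$ and $E\setminus O_\sigma$ the two *halves* of $V$.

**Lemma 3.** *The functions $f_\sigma$ and $f_0$ are symmetric and submodular, with values in $[0,1]$. Both halves have $f_\sigma$-value at least $0.98$. For fixed $S$ and uniformly random $\sigma$,*
$$\Pr[f_\sigma(S)\ne f_0(S)]\le2(rL+1)e^{-r/20000}.$$

*Proof.* Symmetry and submodularity are immediate. On $E\setminus O_\sigma$, every block has $v\ge L-1$, so $g(E\setminus O_\sigma)=0.99$. Since $g\le g_\sigma\le0.99$, both functions equal $0.99$ on $E\setminus O_\sigma$ and on $E$. Hence $f_\sigma(\emptyset)=f_0(\emptyset)=0$, and the range follows. Applying Lemma 2 at both levels gives $f_\sigma(O_\sigma+e^*)=g_\sigma(O_\sigma)\ge0.98$. The last claim is a union bound over $rL+1$ combinations and two sets. ∎

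A *test* is a random vector on $V$, drawn as follows. Choose $i\in[r]$ uniformly. For each $l\in[L]$, choose $i'_l\in[r]$ uniformly and independently. Let
$$K=\{(i,l,i'_l,l'):l,l'\in[L]\},\qquad p=\frac{\mathbf 1_K+(M-2)\mathbf 1_{\{e^*\}}}{M-1}.$$
We have $|K|=M$ and $|K\cap O_\sigma|=1$ for every $\sigma$. So every test has entries in $[0,1]$, satisfies $p(V)=2$, and gives each half weight exactly $1$.

The next lemma says that a set which looks like a half to the tests has a small value under $f_0$.

**Lemma 4.** *For every $S\subseteq V$, we have $f_0(S)\le0.47+M^2\,\mathbb E(p(S)-1)^2$.*

*Proof.* Both sides are invariant under complementing $S$, so assume $e^*\in S$. Let $Y=|S\cap K|$ and $Z=\mathbb E(Y-1)^2$. Then $p(S)-1=(Y-1)/(M-1)$ and $f_0(S)\le g(S\cap E)$. It suffices to show $g(S\cap E)\le0.47+Z$.

Given $i$, the variable $Y$ is a sum of independent non-negative integers $Y_l$, one from each block $(i,l)$. The mean $\mu_{il}$ of $Y_l$ is the number of elements of $S$ in that block, divided by $r$. Hence
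$$g(S\cap E)\le\varphi\Big(\mathbb E_i\sum_l\varphi(\mu_{il})\Big).$$

For $u\ge0$ we have $\varphi(u)\le\varphi(1)u+\frac12u(1-u)_+$. This follows from $\varphi''\ge-1$ when $u\le1$, and from concavity when $u\ge1$. Integrality gives $\operatorname{Var}(Y_l\mid i)\ge\mu_{il}(1-\mu_{il})_+$ and $\mathbb EY\le1+Z$. Therefore
$$\mathbb E_i\sum_l\varphi(\mu_{il})\le\varphi(1)\,\mathbb EY+\tfrac12\mathbb E_i\operatorname{Var}(Y\mid i)\le\varphi(1)+1.14Z.$$
Finally, $\varphi(\varphi(1))<0.47$ and $\varphi'(\varphi(1))<0.54$. The claim follows from the concavity of $\varphi$. ∎

### 3.2 The Constraints

The ground set $N$ consists of $W$ *batches*, each made of $q=W^2r$ disjoint copies of $V$. Thus
$$n=W^3r(r^2M+1)\le\tfrac12m^{0.9}.$$
A test of batch $j$ is a test $p_j$ of a uniformly random copy in that batch, extended by zeros. For $S\subseteq N$, write
$$\mu_j(S)=\mathbb E\,p_j(S),\qquad \mu(S)=\frac1W\sum_j\mu_j(S),\qquad D(S)=\frac1W\sum_j\operatorname{Var}p_j(S).$$
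Set
$$I=\frac{\ln m}{10W},\qquad \nu=\frac1{100M^2},\qquad d=\frac{\nu\sqrt I}{16}.$$

**Lemma 5.** *There is a system of $m$ packing constraints of width at least $W$ with the following properties.*

*(a) Every union of one half from each copy is feasible, for all choices of the vectors $\sigma$.*

*(b) Every feasible set $S$ with $D(S)\ge\nu$ satisfies $\mu(S)<1-d$.*

*Proof.* Draw $m$ rows independently, each of the form $p_1+\dots+p_W$ with independent tests. Give every row capacity $W$. The width bound and (a) always hold.

Fix $S$ with $D(S)\ge\nu$ and $\mu(S)\ge1-d$. Let $X_j=p_j(S)\in[0,2]$ and $X=\sum_jX_j$. We claim that
$$\Pr[X>W]\ge\tfrac12m^{-0.1}.\tag{2}$$

Let $\Lambda(s)=\frac1W\ln\mathbb Ee^{sX}$, and let $\Pr_s$ be the law with density $e^{sX-W\Lambda(s)}$. Under $\Pr_s$ the $X_j$ remain independent, and $X$ has mean $W\Lambda'(s)$ and variance $W\Lambda''(s)\le W$.

For $s\in[0,1]$, the new law of each $X_j$ has density at least $e^{-2}>1/8$ with respect to the old one. Hence $\Lambda''(s)\ge\nu/8$, and
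$$\Lambda'(\sqrt I)\ge1-d+\nu\sqrt I/8=1+d.$$
Take the smallest $s\in[0,\sqrt I]$ with $\Lambda'(s)\ge1+d$. Since $d^2W$ is a constant multiple of $\ln m$, Chebyshev's inequality gives
$$\Pr\nolimits_s\big[\,|X-W\Lambda'(s)|<dW\,\big]\ge1-\frac1{d^2W}\ge\frac12.$$

If $s=0$, this proves (2). Otherwise $\Lambda'(s)=1+d$, and the event above is $W<X<(1+2d)W$. By convexity, $\Lambda(s)\ge s(1-d)$. Therefore
$$\Pr[X>W]\ge\tfrac12e^{W\Lambda(s)-s(1+2d)W}\ge\tfrac12e^{-3sdW}\ge\tfrac12e^{-IW},$$
which is (2).

Thus $S$ satisfies all $m$ rows with probability at most $e^{-m^{0.9}/2}\le e^{-n}$. A union bound over $2^n$ sets shows that (b) holds with positive probability. ∎

We fix such a system from now on.

### 3.3 The Objective Function

For each copy $C$, independently choose a uniformly random $\sigma(C)$ and then a uniformly random one of its two halves. Let $O$ be the union of the chosen halves. Put $\gamma=d^2/2$ and $\tau=\gamma/100$, and define
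$$\Psi(\alpha,\beta)=\tfrac12-\tfrac12(1-\alpha-\beta)^2+\tfrac12(|\alpha-\beta|-\tau)_+^2\qquad(\alpha,\beta\in[0,1]).$$
The objective $f$ and a reference function $f^{\rm ref}$ are
$$f(S)=\frac1W\sum_j\Psi\big(\mu_j(S\cap O),\mu_j(S\setminus O)\big)+\frac\gamma{Wq}\sum_Cf_{\sigma(C)}(S\cap C),$$
$$f^{\rm ref}(S)=\frac12-\frac1{2W}\sum_j(1-\mu_j(S))^2+\frac\gamma{Wq}\sum_Cf_0(S\cap C).$$
The reference function does not depend on the random choices.

**Lemma 6.** *Both functions are symmetric and submodular, with values in $[0,2]$. Moreover:*

*(a) $O$ is feasible and $f(O)\ge1+0.97\gamma$.*

*(b) Every feasible $S$ has $f^{\rm ref}(S)\le\frac12+0.48\gamma$.*

*(c) Every fixed $S$ has $\Pr[f(S)\ne f^{\rm ref}(S)]\le\exp(-m^{1/26})$.*

*Proof.* We have
$$\partial_\alpha\Psi=1-\alpha-\beta+\operatorname{sgn}(\alpha-\beta)(|\alpha-\beta|-\tau)_+.$$
The last term is a non-decreasing $1$-Lipschitz function of $\alpha-\beta$. So $\partial_\alpha\Psi$ is non-increasing in both arguments, and likewise $\partial_\beta\Psi$. This gives the submodularity of $f$. Since $\mu_j(O)=\mu_j(N\setminus O)=1$ and $\Psi(1-\alpha,1-\beta)=\Psi(\alpha,\beta)$, the function $f$ is symmetric. The same arguments apply to $f^{\rm ref}$. Both functions vanish on $\emptyset$ and are at most $1+\gamma$.

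(a) Lemma 5 gives feasibility. By Lemma 3, $f(O)\ge\Psi(1,0)+0.98\gamma\ge1-\tau+0.98\gamma$.

(b) Let $Q=\frac1W\sum_j(1-\mu_j(S))^2$. Averaging Lemma 4 over all copies gives
$$f^{\rm ref}(S)\le\tfrac12-\tfrac12Q+\gamma\min\{1,\ 0.47+M^2(D(S)+Q)\}.$$
If $D(S)<\nu$, this is at most $\frac12+0.48\gamma$, because $\gamma M^2\le\frac12$. Otherwise Lemma 5 gives $Q\ge(1-\mu(S))^2>2\gamma$, and the bound is at most $\frac12$.

(c) Condition on all the $\sigma(C)$. The difference $\mu_j(S\cap O)-\mu_j(S\setminus O)$ is then an average of $q$ independent, mean-zero variables in $[-1,1]$. It exceeds $\tau$ in absolute value with probability at most $2e^{-q\tau^2/2}$. For large $m$ we have $W\tau\ge1$, so $q\tau^2\ge r$. Together with Lemma 3,
$$\Pr[f(S)\ne f^{\rm ref}(S)]\le2We^{-r/2}+2Wq(rL+1)e^{-r/20000}\le\exp(-m^{1/26}).\qquad∎$$

**Theorem 1.** *There is an absolute constant $\kappa>0$ such that the following holds for all sufficiently large $m$ and all integers $W$ with $\ln m\le W\le m^{1/4}$. There is a system of $m$ packing constraints of width at least $W$, on at most $m$ elements, under which every randomized algorithm with at most $\exp(m^{1/30})$ queries has ratio at most*
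$$\frac12-\kappa\frac{\ln m}{W}$$
*on some non-negative symmetric submodular function.*

*Proof.* Fix the algorithm's random bits and run it on $f^{\rm ref}$. Its queries and its output are then fixed sets. By Lemma 6(c), $f$ agrees with $f^{\rm ref}$ on all of them, except with probability
$$(\exp(m^{1/30})+1)\exp(-m^{1/26})\le\gamma/2000.$$
When they agree, the algorithm returns the same set on $f$. By Lemma 6(b) and $f\le2$, its expected value is at most $\frac12+0.481\gamma$.

Averaging over the random bits, the same bound holds for some fixed $f$. By Lemma 6(a), the ratio on this function is at most
$$\frac{1/2+0.481\gamma}{1+0.97\gamma}\le\frac12-\frac\gamma{500}.$$
Since $\gamma=\nu^2\ln m/(5120W)$, we may take $\kappa=10^{-35}$. ∎

## 4 A Matching Algorithm

This section shows that reserving a $\lambda$ fraction of every capacity costs only $O(\lambda^2)$. For $\lambda>0$, write
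$$\Gamma(\lambda)=2+\min\{\lambda,30\lambda^2\}.$$
Section 4.1 constructs, for each fractional point $x$, an affine upper bound on $f$ whose value at $x$ is at most $\Gamma(\lambda)F(y)$, where $y\le x/(1+\lambda)$. Section 4.2 turns this into an algorithm.

### 4.1 An Affine Upper Bound

We first consider a symmetric submodular function $h$ on $[n]$ with $h(\emptyset)=0$, its multilinear extension $H$, and a point $y$ with
$$0\le y_1\le\dots\le y_n\le\tfrac12.$$
For $0\le k\le n$, let $H_k(z)=H(y_1,\dots,y_k,z_{k+1},\dots,z_n)$. Define
$$a_i=\partial_iH_{i-1}(\mathbf 0),\qquad c_i=-\partial_iH_{i-1}(\mathbf 1),\qquad s_i=y_ia_i,\qquad \eta_i=(1-y_i)c_i-s_i.$$
By submodularity,
$$-c_i\le\partial_iH_{i-1}(z)\le a_i\qquad\text{for all }z\in[0,1]^n.\tag{3}$$
Also $s_i=H_i(\mathbf 0)-H_{i-1}(\mathbf 0)\ge0$ and $\sum_is_i=H(y)$. For a scalar $u\in[0,\frac12]$, put
$$\xi(u)=\frac{1-2u}{1-u},\qquad \zeta(u)=\frac{u^2}{1-u}.$$

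**Lemma 7.** *We have $H_k(\mathbf 1)\ge H_k(\mathbf 0)$ for all $k$. Moreover, $\sum_i\chi(y_i)\eta_i\le0$ for every non-decreasing function $\chi$.*

*Proof.* The difference $H_k(\mathbf 1)-H_k(\mathbf 0)$ is non-increasing in $y_1,\dots,y_k$. By symmetry it vanishes when they all equal $\frac12$, so it is non-negative. It equals $\sum_{i\le k}\eta_i$, and it is zero for $k=n$. Summation by parts gives the second claim. ∎

For $o\in\{0,1\}^n$, let
$$U_k=H_k(o)-H_k(\mathbf 0),\qquad u_i=U_{i-1}-U_i.$$
Then $U_k=\sum_{i>k}u_i$ and $H(o)=\sum_iu_i$. We bound the $u_i$ in two ways. The affine functions we construct depend on $y$, but not on $o$.

**Lemma 8.** *Let $d_i(z)=s_i+z_i(1-y_i)a_i+(1-z_i)y_ic_i$. Then $u_i\le d_i(o)$, and for $\lambda\ge0$,*
$$d_i((1+\lambda)y)=(2+\lambda\xi(y_i))\,s_i+(y_i-\lambda\zeta(y_i))\,\eta_i.$$

*Proof.* We have $u_i=s_i+(o_i-y_i)\partial_iH_{i-1}(o)$, so (3) gives the inequality. For the identity, substitute $y_ia_i=s_i$ and $c_i=(s_i+\eta_i)/(1-y_i)$. ∎

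The term $\lambda\xi(y_i)s_i$ is the first-order loss. The next two lemmas give a second bound whose slack is proportional to $\xi(y_i)s_i$.

For $t\in[0,1]$, let $\Phi_k(t)=H_k(ty)-H_k(\mathbf 0)$. It is non-negative by Lemma 1(a). For $k<n$, define
$$R_{k,t}(z)=\Phi_k(t)+\sum_{i>k}z_i\Big[(1-ty_i)\,\partial_iH_k(ty)+t(\tfrac12-y_i)(1-y_i)(a_i+c_i)\Big].$$

**Lemma 9.** *Let $\psi_i=\Phi_{i-1}-\Phi_i$. Then*
$$R_{k,t}(o)\ge\sum_{i>k}(1-ty_i)u_i,\tag{4}$$
$$R_{k,t}(y)\le\sum_{i>k}\Big[\psi_i(t)+(1-ty_i)\psi_i'(t)+t(\tfrac12-y_i)(s_i+y_i\eta_i)\Big].\tag{5}$$

*Proof.* Put $\rho_k=y_{k+1}$, and $\rho_j=y_{j+1}-y_j$ for $k<j<n$. These numbers are non-negative, and for $i>k$,
$$\sum_{k\le j<i}\rho_j=y_i,\qquad \sum_{i\le j<n}\rho_j=y_n-y_i\le\tfrac12-y_i.\tag{6}$$

Let $o^j$ be $o$ with all coordinates after $j$ set to $1$. For $i\le j$, let $L_{i,j}=H_i(o)-H_i(o^j)$. Lemma 7 gives $L_{j,j}\le U_j$. For $1\le i\le j$,
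$$L_{i-1,j}-L_{i,j}=(o_i-y_i)\big[\partial_iH_{i-1}(o)-\partial_iH_{i-1}(o^j)\big].$$
The bracket lies in $[0,a_i+c_i]$, by $o\le o^j$ and (3). Hence
$$L_{k,j}\le\sum_{i>j}u_i+\sum_{k<i\le j}o_i(1-y_i)(a_i+c_i).\tag{7}$$

Now move from $o$ to the coordinatewise maximum $o\vee ty$, raising coordinates $n,n-1,\dots,k+1$ in this order. Just before coordinate $j$ is raised, the current point is at most $o^j$. So this step changes $H_k$ by at least
$$ty_j(1-o_j)\,\partial_jH_k(o^j)=-ty_j(L_{k,j-1}-L_{k,j}).$$
Sum over $j$, use $L_{k,n}=0$, and apply (7) and (6):
$$H_k(o)-H_k(o\vee ty)\le t\sum_{j=k}^{n-1}\rho_jL_{k,j}\le t\sum_{i>k}\Big[y_iu_i+o_i(\tfrac12-y_i)(1-y_i)(a_i+c_i)\Big].$$
On the other hand, (1) gives
$$H_k(o\vee ty)-H_k(\mathbf 0)\le\Phi_k(t)+\sum_{i>k}o_i(1-ty_i)\,\partial_iH_k(ty).$$
Adding the last two inequalities proves (4).

For (5), submodularity gives $\sum_{i>j}y_i\partial_iH_k(ty)\ge\Phi_j'(t)$ for $j\ge k$, with equality at $j=k$. By (6),
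$$\sum_{i>k}y_i(1-ty_i)\,\partial_iH_k(ty)\le\Phi_k'(t)-t\sum_{j=k}^{n-1}\rho_j\Phi_j'(t)=\sum_{i>k}(1-ty_i)\psi_i'(t).$$
It remains to note that $\Phi_k=\sum_{i>k}\psi_i$ and $y_i(1-y_i)(a_i+c_i)=s_i+y_i\eta_i$. ∎

We now integrate over $t$, with a separate integrating factor for each coordinate. For $u\in[0,\frac12]$, define
$$\omega(u,t)=(1-tu)^{-1-1/u},\qquad G(u)=(1-u)^{1-1/u},\qquad J(u)=\int_0^1(1-tu)^{-1/u}dt=\frac{G(u)-1}{1-u},$$
taking limits at $u=0$. The logarithms of $\omega$ and of the integrand are power series in $u$ with non-negative coefficients. Hence $\omega$ and $J$ are non-decreasing in $u$, with $\omega\le8$ and $J\le2$.

Put $\omega_0=0$ and $\omega_i(t)=\omega(y_i,t)$, and define
$$R(z)=\int_0^1\sum_{k=0}^{n-1}\big(\omega_{k+1}(t)-\omega_k(t)\big)R_{k,t}(z)\,dt.$$
The weights are non-negative because $y$ is sorted.

**Lemma 10.** *We have $R(\mathbf 0)\ge0$, $R(o)\ge\sum_iJ(y_i)u_i$, and*
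$$R(y)\le\sum_i\Big[\big(2J(y_i)-\tfrac15\xi(y_i)\big)s_i+\tfrac12\big(y_i-\zeta(y_i)\big)\eta_i\Big].$$

*Proof.* The first claim holds since $\Phi_k\ge0$. In the sum over $k$, coordinate $i$ receives total weight $\omega_i(t)$. So (4) gives the second claim.

The derivative of $(1-ty_i)^{-1/y_i}$ in $t$ is $\omega_i(t)$. Since $\psi_i(0)=0$ and $\psi_i(1)=s_i$,
$$\int_0^1\omega_i\big(\psi_i+(1-ty_i)\psi_i'\big)\,dt=\frac{G(y_i)s_i}{1-y_i},\qquad \int_0^1t\,\omega_i\,dt=\frac{G(y_i)}{1-y_i}-J(y_i)=\frac1{1-y_i}.$$
By (5),
$$R(y)\le\sum_i\Big[\frac{G(y_i)+\frac12-y_i}{1-y_i}\,s_i+\tfrac12\big(y_i-\zeta(y_i)\big)\eta_i\Big].$$
Since $s_i\ge0$, the lemma reduces to
$$G(u)\ge\tfrac52-u+\tfrac15(1-2u)\qquad(0\le u\le\tfrac12).\tag{8}$$

Write $G=e^{1-Q}$, where $Q(u)=\sum_{j\ge1}\frac{u^j}{j(j+1)}$. The coefficient of $u^j$ in $(Q')^2$ is
$$\sum_{l=0}^j\frac1{(l+2)(j-l+2)}\le\frac{j+1}{2(j+2)}\le\frac{j+1}{j+3},$$
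and the last number is its coefficient in $Q''$. Thus $G''=G\cdot((Q')^2-Q'')\le0$, so $G$ is concave as well as decreasing. From $G(0)=e$ and $G(\frac12)=2$ we get
$$G(u)\ge e(1-2u)+4u=\tfrac52-u+(e-\tfrac52)(1-2u).$$
This implies (8). ∎

**Lemma 11.** *For every $\lambda>0$, there is an affine function $\ell$ with $\ell\ge H$ on $\{0,1\}^n$ and $\ell((1+\lambda)y)\le\Gamma(\lambda)H(y)$.*

*Proof.* Let $w=5\lambda$ if $\lambda\le\frac1{30}$, and $w=0$ otherwise. Define
$$\ell=wR+\sum_i\big(1-wJ(y_i)\big)d_i.\tag{9}$$
All weights are non-negative. By Lemmas 8 and 10, $\ell(o)\ge\sum_iu_i=H(o)$.

Suppose $\lambda>\frac1{30}$. Lemmas 7 and 8 give $\sum_id_i(y)=2H(y)+\sum_iy_i\eta_i\le2H(y)$. The slope of $d_i$ is $a_i-y_i(a_i+c_i)\le a_i$. Hence $\ell((1+\lambda)y)\le(2+\lambda)H(y)=\Gamma(\lambda)H(y)$.

Suppose $\lambda\le\frac1{30}$. Since $R(\mathbf 0)\ge0$, we have $R((1+\lambda)y)\le(1+\lambda)R(y)$. Lemmas 8 and 10 then bound $\ell((1+\lambda)y)$ by a combination of the $s_i$ and $\eta_i$. With all functions evaluated at $y_i$, the coefficient of $s_i$ is
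$$(1+\lambda)w\big(2J-\tfrac15\xi\big)+(1-wJ)(2+\lambda\xi)=2+2\lambda wJ-\lambda\xi(\lambda+wJ)\le2+20\lambda^2.$$
The coefficient of $\eta_i$ is $\chi(y_i)$, where
$$\chi(u)=\tfrac12(1+\lambda)w\,(u-\zeta(u))+(1-wJ(u))(u-\lambda\zeta(u)).$$
On $[0,\frac12]$ we have $0\le\zeta'\le3$, $0\le u-\lambda\zeta\le\frac12$, and $J'=(G'+J)/(1-u)\le4$. Therefore
$$\chi'\ge-(1+\lambda)w-2w+(1-2w)(1-3\lambda)\ge-\tfrac{31}{180}-\tfrac13+\tfrac35>0.$$
By Lemma 7, the terms in $\eta_i$ have a non-positive sum. So $\ell((1+\lambda)y)\le(2+20\lambda^2)H(y)\le\Gamma(\lambda)H(y)$. ∎

It remains to handle large coordinates.

**Lemma 12.** *Let $f$ be non-negative, symmetric and submodular. For $x\in[0,1]^N$, put $y_i=\min\{x_i/(1+\lambda),\frac12\}$. There is an affine function $\ell_x$ such that*
$$f(O)\le\ell_x(\mathbf 1_O)\ \text{ for all }O\subseteq N,\qquad \ell_x(x)\le\Gamma(\lambda)F(y).$$
*With $O(n^2)$ queries, one can sample an unbiased estimate of $\nabla\ell_x$ with entries in $[-4\Delta,4\Delta]$.*

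*Proof.* Let $B=\{i:x_i>(1+\lambda)/2\}$, and let $Y$ be a uniformly random subset of $B$. Put $\beta=\mathbb Ef(Y)\ge0$, and
$$h(S)=\mathbb Ef(S\cup Y)-\beta\qquad(S\subseteq N\setminus B).$$
Then $h$ is symmetric and submodular on $N\setminus B$, and $h(\emptyset)=0$. By Lemma 1(c),
$$f(O)\le\mathbb Ef(O\oplus Y)+\mathbb Ef(Y)=h(O\setminus B)+2\beta.$$
Sort the coordinates outside $B$, take $\ell$ from Lemma 11, and set $\ell_x(z)=2\beta+\ell(z_{N\setminus B})$. This bounds $f$ from above, and
$$\ell_x(x)\le2\beta+\Gamma(\lambda)(F(y)-\beta)\le\Gamma(\lambda)F(y).$$

To estimate the gradient of (9), sample $t$ uniformly from $[0,1]$. The resulting expression involves $O(n^2)$ partial derivatives of $F$, and we replace each by one sampled marginal. By Lemma 1(b), $\omega\le8$ and $w\le\frac16$, every entry has absolute value at most $\Delta+\frac16\cdot8\cdot2\Delta\le4\Delta$. ∎

### 4.2 The Algorithm

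Let $P=\{x\in[0,1]^N:Ax\le b\}$. We may assume $\Delta>0$, since otherwise $f$ is identically zero.

> **Algorithm 1: Shrink-and-Round**
>
> **Input:** $f$, $A$, $b$, and parameters $\lambda>0$ and $\delta\in(0,1)$.
>
> 1. Set $T\gets\lceil4n^2/\delta^2\rceil$ and $x^1\gets\mathbf 0$.
> 2. For $j=1,\dots,T$, sample an estimate $g^j$ of $\nabla\ell_{x^j}$ by Lemma 12. Let $x^{j+1}$ be the Euclidean projection of $x^j+g^j/(4\Delta\sqrt T)$ onto $P$.
> 3. Choose $j\in[T]$ uniformly, and set $y_i\gets\min\{x^j_i/(1+\lambda),\frac12\}$ for all $i$.
> 4. Put each $i$ into $S$ independently with probability $y_i$.
> 5. Return $S$ if it is feasible, and $\emptyset$ otherwise.

We analyze the algorithm in exact arithmetic. Lemma 12 holds at every point and $P$ is down-closed. Hence rounding the iterates down and computing the weights to polynomial precision adds only a negligible error.

**Lemma 13.** *If the width is at least $W$, Algorithm 1 has ratio at least $1/\Gamma(\lambda)-\delta-2\sqrt\pi_0$, where*
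$$\pi_0=m\exp\Big(-W\Big(\ln(1+\lambda)-\frac\lambda{1+\lambda}\Big)\Big).$$

*Proof.* We may assume $\pi_0\le1$. Let $O$ be optimal and put $\vartheta=1/(4\Delta\sqrt T)$. Projection does not increase the distance to $\mathbf 1_O$, so
$$2\vartheta\langle g^j,\mathbf 1_O-x^j\rangle\le\|x^j-\mathbf 1_O\|^2-\|x^{j+1}-\mathbf 1_O\|^2+16\vartheta^2\Delta^2n.$$
Summing gives $\sum_j\langle g^j,\mathbf 1_O-x^j\rangle\le4n\Delta\sqrt T$. By Lemma 12 and unbiasedness,
$$\mathrm{OPT}\le\Gamma(\lambda)\,\mathbb EF(y)+4n\Delta/\sqrt T.$$
Hence $\mathbb EF(y)\ge(1/\Gamma(\lambda)-\delta)\,\mathrm{OPT}$.

Now condition on $y$. Scale every row to capacity $W$. Its entries are then at most $1$, and its expected load is at most $W/(1+\lambda)$. By the Chernoff bound, $S$ is infeasible with probability at most $\pi_0$.

To bound the value lost on this event, we use the self-bounding property of submodular functions (cf. [14]). Let $X$ be the set of elements $i$ with $f(S\oplus\{i\})<f(S)$. By submodularity and non-negativity,
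$$\sum_i\big(f(S)-f(S\oplus\{i\})\big)_+\le\big[f(S)-f(S\setminus X)\big]+\big[f(S)-f(S\cup X)\big]\le2f(S).$$
The Efron–Stein inequality [4, Theorem 3.1] implies
$$\operatorname{Var}f(S)\le\sum_i\mathbb E\big(f(S)-f(S\oplus\{i\})\big)_+^2.$$
By Lemma 1(b), the right side is at most $2\Delta F(y)$. Thus $\mathbb Ef(S)^2\le(F(y)+\Delta)^2$.

By Cauchy–Schwarz, discarding infeasible sets loses at most $\sqrt{\pi_0}\,(F(y)+\Delta)$. The output therefore has expected value at least $(1-\sqrt{\pi_0})F(y)-\sqrt{\pi_0}\,\mathrm{OPT}$. Averaging over $y$ proves the lemma. ∎

**Theorem 2.** *Let $\epsilon\in(0,\frac12)$. For non-negative symmetric submodular functions under $m$ packing constraints of width at least $\frac{45}\epsilon\ln\frac{64m}{\epsilon^2}$, Algorithm 1 with suitable parameters has ratio $\frac12-\epsilon$. It runs in randomized polynomial time and uses $O(n^4/\epsilon^2)$ queries. For width at least $30\ln m$ and sufficiently large $m$, another choice of parameters gives a ratio above $\frac12(1-e^{-2})$.*

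*Proof.* Take $\lambda=\sqrt{\epsilon/15}$ and $\delta=\epsilon/4$. There are $O(n^2/\epsilon^2)$ rounds of $O(n^2)$ queries each.

We have $1/\Gamma(\lambda)\ge\frac12-7.5\lambda^2=\frac12-\frac\epsilon2$. Since $\lambda<0.2$,
$$\ln(1+\lambda)-\frac\lambda{1+\lambda}=\int_0^\lambda\frac{u\,du}{(1+u)^2}\ge\frac{\lambda^2}3=\frac\epsilon{45}.$$
So $\pi_0\le\epsilon^2/64$, and Lemma 13 gives the ratio $\frac12-\epsilon$.

For the last claim, take $\lambda=0.312$ and $\delta=10^{-4}$. Then $1/\Gamma(\lambda)-\delta>0.4324>\frac12(1-e^{-2})$, and $\pi_0\le m^{-0.01}$. ∎

**Corollary 1.** *Let $m$ be sufficiently large and let $W$ be an integer with $\ln m\le W\le m^{1/4}$. Consider non-negative symmetric submodular maximization under $m$ packing constraints of width at least $W$. A randomized polynomial-time algorithm attains $\frac12-90\frac{\ln m}W$. No algorithm with a fixed polynomial query bound in $n$ and $m$ attains more than $\frac12-\kappa\frac{\ln m}W$.*

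*Proof.* The second claim follows from Theorem 1, whose instances have $n\le m$. For the first, let $\epsilon=90\ln m/W$. There is nothing to prove if $\epsilon\ge\frac12$. Otherwise $64/\epsilon^2\le W^2\le m$, so Theorem 2 applies. ∎

## 5 Conclusion

For large $m$ and widths between $\ln m$ and $m^{1/4}$, packing constraints cost symmetric submodular maximization $\Theta(\log m/W)$ relative to the unconstrained ratio $1/2$. We have not determined the leading constant, or the loss at larger widths. It also remains open whether a deterministic algorithm attains $1/2-\epsilon$ at width $O(\log m/\epsilon)$.
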